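\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{remark}{\par\medskip\noindent\textbf{Remark.} }{\par\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\title{Polynomial stochastic games \\ via least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-controller stochastic games are competitive Markov decision processes in which only one player influences the state. We consider the discounted zero-sum case, with finitely many states, actions in an interval, and polynomial data. Shah and Parrilo showed that such games are solved by a primal-dual pair of optimization problems, and their proof rests on semidefinite duality. We give a short proof that invokes no duality, separation, minimax or fixed point theorem. It is shown that when the primal constraints cannot be met at a given cost, their least squares violation is itself, after scaling, a dual feasible point of higher value.
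\end{abstract}

\section{Introduction}

A Markov decision process (MDP) describes one agent who steers a random system and collects rewards along the way. Adding an opponent who pays these rewards gives a zero-sum \emph{stochastic game}. Shapley \cite{Shapley} proved in 1953 that finite games of this kind have stationary equilibria. In 1981 Parthasarathy and Raghavan \cite{PR} showed that if a single player controls the transitions, then an equilibrium can be found by linear programming; see also \cite{FV}.

With a continuum of actions, semidefinite programs take the place of linear programs. Parrilo \cite{Parrilo} established this for one-shot polynomial games, and Shah and Parrilo \cite{SP} for single-controller polynomial stochastic games (see \cite{Hall} for a survey). The main theorem of \cite{SP} says that two problems $(P')$ and $(D')$ have the same value and that their solutions form an equilibrium. Its proof represents nonnegative polynomials and moment sequences by matrices, checks Slater's condition, and applies semidefinite duality. One could instead apply infinite dimensional conic duality, as Dimou \cite{Dimou} does for one-shot games, or combine a minimax theorem with Shapley's contraction argument. Each of these routes leaves the central step to a general theorem that already yields the one-state case.

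The contribution of this paper is a direct proof of the theorem of \cite{SP}. We fix the primal cost and minimize the integral of the squared constraint violation. Two observations then settle the matter:
\begin{enumerate}
\item The minimum is attained, as one sees by looking at the state of smallest value.
\item If the minimum is positive, then the violation, read as a density on the actions, is a multiple of a dual feasible point whose value exceeds the fixed cost.
\end{enumerate}
Apart from calculus, the proof uses only the compactness of the set of probability measures on an interval. It also shows that both optima are attained, which \cite{SP} takes for granted.

The idea of using a least squares residual as a certificate is classical for finite linear systems; see Dax \cite{Dax} and Contesse, Hiriart-Urruty and Penot \cite{CHP}. Brown and von Neumann \cite{BvN} used a sum of squared positive parts to solve matrix games. For MDPs, Lee et al.\ \cite{Lee} express a regularized occupation measure as a truncated function of the Bellman residual. They derive this formula from strong duality, whereas we derive strong duality from such a formula. Applying an alternative at the optimal dual value is the usual way to pass from Ville's theorem to the minimax theorem \cite{vS}. The last step, from a zero duality gap to an equilibrium, is the standard one of \cite{FV,SP}.

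Section~\ref{sec:problem} describes the game and fixes notation. Section~\ref{sec:finite} recalls the finite case as motivation. Section~\ref{sec:infinite} proves the theorem and then, as a separate matter, derives the semidefinite form of the two problems. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusions} concludes.

\section{Problem description}
\label{sec:problem}

\subsection{Stochastic games}

The data of the game are as follows:
\begin{enumerate}
\item States $s,t\in\{1,\ldots,S\}$.
\item Actions $a\in[0,1]$ for player 1, who maximizes, and $b\in[0,1]$ for player 2, who minimizes.
\item A payoff $r(s,a,b)$, polynomial in $(a,b)$.
\item A probability $p(t;s,a)$ of moving from $s$ to $t$, polynomial in $a$. That it does not involve $b$ is the \emph{single-controller assumption}.
\item A discount factor $0\le\beta<1$.
\end{enumerate}

A \emph{measure} will always be a finite nonnegative Borel measure on $[0,1]$. A measure written in place of an action stands for integration over that action. For instance, $r(s,\xi(s),b)=\int r(s,a,b)\,d\xi(s)$. We write $x^+=\max(x,0)$ and denote the all-ones vector by $\one$. Vector inequalities are componentwise.

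A (stationary mixed) \emph{strategy} is a list of probability measures, one for each state. Given strategies $\mu$ and $\nu$ of players 1 and 2, let $P(\mu)$ be the stochastic matrix with $(s,t)$ entry $p(t;s,\mu(s))$, and let $\mathbf r(\mu,\nu)$ be the vector with entries $r(s,\mu(s),\nu(s))$. The discounted reward, indexed by the initial state, is
\[
\mathbf v_\beta(\mu,\nu)=(I-\beta P(\mu))^{-1}\mathbf r(\mu,\nu).
\]
The matrix $(I-\beta P(\mu))^{-1}=\sum_{k\ge0}\beta^kP(\mu)^k$ has nonnegative entries.

\subsection{Solution Concept}

\begin{definition}
Strategies $\mu^*,\nu^*$ form an \emph{equilibrium} if, for all strategies $\mu,\nu$,
\begin{equation}
\mathbf v_\beta(\mu,\nu^*)\le \mathbf v_\beta(\mu^*,\nu^*)\le \mathbf v_\beta(\mu^*,\nu).
\label{eq:saddle}
\end{equation}
\end{definition}

\subsection{Moments}

Fix $n\ge1$ such that $r$ and $p$ have degree at most $2n$ in each action. A measure $\xi$ enters the game only through its \emph{moment sequence} $\bar\xi=[\xi_0,\ldots,\xi_{2n}]^T$, where $\xi_j=\int x^j\,d\xi$. In particular $\xi_0$ is its mass. When we speak of continuity or compactness, measures are identified with their moment sequences. These form a convex cone $\M\subset\R^{2n+1}$.

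Helly's selection theorem \cite[Sec.~25]{Bill} states that every sequence of measures on $[0,1]$ with bounded masses has a subsequence along which the integrals of all continuous functions converge to their integrals against some measure. Hence $\{y\in\M: y_0\le K\}$ is compact for each $K$, and $\M$ is closed.

\section{Finite Strategy Case}
\label{sec:finite}

When the action sets are finite, the problems studied below are linear programs \cite{FV}, and their duality reduces to the following fact (see, e.g., \cite{CHP}). Suppose that a finite system $Ax\le h$ has no solution, and let $x$ minimize $\|(Ax-h)^+\|^2$. The residual $y=(Ax-h)^+$ then satisfies
\[
y\ge0,\qquad A^Ty=0,\qquad h^Ty=-\|y\|^2<0,
\]
so it certifies that the system is inconsistent.

For a continuum of inequalities this can fail. No real $x$ satisfies $a-xa^2\le0$ for all $a\in[0,1]$, yet the integral of the squared violation tends to zero as $x\to\infty$, and has no minimizer. We will see that discounting rules out this behavior in our problem.

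\section{Infinite Strategy Case}
\label{sec:infinite}

\subsection{Problem Setup}

For $\mathbf v\in\R^S$ and a strategy $\nu$ of player 2, define the \emph{residual}
\[
e_{\mathbf v,\nu}(s,a)=r(s,a,\nu(s))+\beta\sum_t p(t;s,a)\,v(t)-v(s).
\]
For a list of measures $\xi=[\xi(1),\ldots,\xi(S)]$, define the \emph{net flow} $F(\xi)\in\R^S$ by
\[
F_t(\xi)=\xi_0(t)-\beta\sum_s p(t;s,\xi(s)).
\]
In this notation the two problems of \cite{SP} are
\begin{equation}
\begin{array}{ll}
&\text{minimize } \one^T\mathbf v \text{ over } \mathbf v\in\R^S \text{ and strategies }\nu\\
\text{(a)}& e_{\mathbf v,\nu}(s,a)\le0\quad\text{for all } s,a,
\end{array}
\tag{$P'$}
\end{equation}
and
\begin{equation}
\begin{array}{ll}
&\text{maximize } \one^T\alpha \text{ over } \alpha\in\R^S \text{ and lists of measures }\xi\\
\text{(b)}& \alpha(s)\le r(s,\xi(s),b)\quad\text{for all } s,b,\\
\text{(c)}& F(\xi)=\one.
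\end{array}
\tag{$D'$}
\end{equation}
Their optimal values are denoted by $p^*$ and $d^*$. The definitions give two identities, valid for all $\mathbf v,\nu,\xi$:
\begin{align}
\one^TF(\xi)&=(1-\beta)\sum_s\xi_0(s),\label{eq:mass}\\
\sum_s\int e_{\mathbf v,\nu}(s,a)\,d\xi(s)&=\sum_s r(s,\xi(s),\nu(s))-\mathbf v^TF(\xi).\label{eq:pair}
\end{align}

\subsection{Preliminary Results}

\begin{lemma}
\label{lem:dual}
Problem $(D')$ has an optimal solution.
\end{lemma}
\begin{IEEEproof}
Take any strategy $\mu$ and put $\mathbf m^T=\one^T(I-\beta P(\mu))^{-1}\ge0$. The measures $\xi(s)=m(s)\mu(s)$ satisfy (c). By \eqref{eq:mass}, every solution of (c) has total mass $S/(1-\beta)$, so these solutions form a nonempty compact set. For given $\xi$ the best choice of $\alpha$ is $\alpha(s)=\min_b r(s,\xi(s),b)$, which is continuous in $\xi$.
\end{IEEEproof}

The next lemma is the heart of the proof.

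\begin{lemma}
\label{lem:alt}
For every $c\in\R$, either $(P')$ has a feasible point of value $c$, or $(D')$ has a feasible point of value greater than $c$.
\end{lemma}
\begin{IEEEproof}
On the convex set $X$ of pairs $(\mathbf v,\nu)$ with $\one^T\mathbf v=c$ and $\nu$ a strategy, consider the continuous function
\[
\Phi(\mathbf v,\nu)=\sum_s\int_0^1\big(e_{\mathbf v,\nu}(s,a)^+\big)^2\,da .
\]
At a state $s$ where $\mathbf v$ is smallest, $e_{\mathbf v,\nu}(s,a)\ge\min r-(1-\beta)v(s)$ for all $a$. An upper bound on $\Phi$ therefore bounds the entries of $\mathbf v$ from below, and hence also from above, since their sum is $c$. So $\Phi$ has compact sublevel sets and attains its minimum at some $(\mathbf v,\nu)\in X$. Write $e=e_{\mathbf v,\nu}$. If the minimum is zero, then $e\le0$ by continuity in $a$, and the first alternative holds.

Suppose that the minimum is positive, and define measures by
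\[
d\xi(s)=e(s,a)^+\,da .
\]
Take any $(\mathbf v',\nu')\in X$, with residual $e'$. On the segment from $(\mathbf v,\nu)$ to $(\mathbf v',\nu')$ the residual is $e+\theta(e'-e)$, $0\le\theta\le1$. The function $(x^+)^2$ has the continuous derivative $2x^+$, so the derivative of $\Phi$ at $\theta=0$ is $2\sum_s\int(e'-e)\,d\xi(s)$. By minimality this is nonnegative. Since $\sum_s\int e\,d\xi(s)=\Phi(\mathbf v,\nu)>0$, we get $\sum_s\int e'\,d\xi(s)>0$. By \eqref{eq:pair}, this says that
\begin{equation}
\sum_s r(s,\xi(s),\nu'(s))>(\mathbf v')^TF(\xi)\qquad\text{for all }(\mathbf v',\nu')\in X.
\label{eq:key}
\end{equation}

The right side of \eqref{eq:key} is linear in $\mathbf v'$ and bounded above on the hyperplane $\one^T\mathbf v'=c$. Hence $F(\xi)=\lambda\one$ for some $\lambda$, and $\lambda>0$ by \eqref{eq:mass} because $\xi\neq0$. Replace $\xi$ by $\xi/\lambda$. This preserves \eqref{eq:key} and gives (c). Finally, let $\alpha(s)=\min_b r(s,\xi(s),b)$, and let $\nu'(s)$ be the point mass at a minimizing $b$. Then (b) holds, and \eqref{eq:key} reads $\one^T\alpha>c$.
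\end{IEEEproof}

\subsection{Main Theorem}

\begin{theorem}[{\cite[Theorem~3]{SP}}]
\label{thm:main}
Both $(P')$ and $(D')$ have optimal solutions. Let $(\mathbf v^*,\nu^*)$ and $(\alpha^*,\xi^*)$ be any optimal solutions. Then $\mu^*(s)=\xi^*(s)/\xi^*_0(s)$ defines a strategy, and:
\begin{enumerate}
\item $p^*=d^*$.
\item $\mathbf v^*=\mathbf v_\beta(\mu^*,\nu^*)$.
\item The pair $\mu^*,\nu^*$ satisfies the saddle point inequality \eqref{eq:saddle}.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\begin{enumerate}
\item For feasible points $(\mathbf v,\nu)$ and $(\alpha,\xi)$, identity \eqref{eq:pair} and (c) give
\begin{equation}
\one^T\mathbf v-\one^T\alpha=\sum_s\int\big(-e_{\mathbf v,\nu}(s,a)\big)\,d\xi(s)+\sum_s\big[r(s,\xi(s),\nu(s))-\alpha(s)\big].
\label{eq:gap}
\end{equation}
Every term on the right is nonnegative by (a) and (b), so $p^*\ge d^*$. By Lemma~\ref{lem:dual}, $d^*$ is finite and attained. Apply Lemma~\ref{lem:alt} with $c=d^*$. The second alternative is impossible, so $(P')$ has a feasible point of value $d^*$. Thus $p^*=d^*$, and $p^*$ is attained. It follows that every term on the right of \eqref{eq:gap} vanishes at any pair of optimal solutions.

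\item Constraint (c) gives $\xi^*_0(s)\ge1$, so $\mu^*$ is well defined. For a strategy $\mu$, let $\mathbf e(\mu)$ be the vector with entries $\int e_{\mathbf v^*,\nu^*}(s,a)\,d\mu(s)$. Then $\mathbf e(\mu)=\mathbf r(\mu,\nu^*)-(I-\beta P(\mu))\mathbf v^*$, that is,
\begin{equation}
\mathbf v_\beta(\mu,\nu^*)=\mathbf v^*+(I-\beta P(\mu))^{-1}\mathbf e(\mu).
\label{eq:value}
\end{equation}
The terms of the first sum in \eqref{eq:gap} vanish, so $\mathbf e(\mu^*)=0$, and \eqref{eq:value} gives the claim.

\item By (a), $\mathbf e(\mu)\le0$ for every $\mu$, so \eqref{eq:value} gives the left inequality in \eqref{eq:saddle}. The terms of the second sum in \eqref{eq:gap} vanish, so (b) gives, for every $\nu$ and $s$,
\[
r(s,\xi^*(s),\nu^*(s))=\alpha^*(s)\le r(s,\xi^*(s),\nu(s)).
\]
Dividing by $\xi_0^*(s)$, we get $\mathbf r(\mu^*,\nu^*)\le\mathbf r(\mu^*,\nu)$. Multiplication by the nonnegative matrix $(I-\beta P(\mu^*))^{-1}$ gives the right inequality.
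\end{enumerate}
\end{IEEEproof}

\begin{remark}
Polynomials served only to make the problem finite dimensional. Let the action sets be nonempty compact metric spaces, and let $r$ and $p$ be continuous. Replace $da$ by a finite measure of full support, and give measures the weak topology, in which sets of bounded mass are relatively compact. Integrals of $r$ over one action then converge uniformly in the other, by uniform continuity, and the same proof applies. This covers finite action sets and finite unions of compact intervals.
\end{remark}

\subsection{Obtaining the semidefinite programs}

The proof of Theorem~\ref{thm:main} is now complete. For computation one also needs the semidefinite form of $(P')$ and $(D')$. It comes from two classical facts, due to Markov and Luk\'acs (see \cite{PowRez}) and to Karlin and Shapley \cite{KS}. We include standard proofs so that this part, too, is self-contained. Let $[x]_k=[1,x,\ldots,x^k]^T$.

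\begin{lemma}
\label{lem:sdp}
\begin{enumerate}
\item A real polynomial $q$ of degree at most $2n$ is nonnegative on $[0,1]$ if and only if there are matrices $Z,W\succeq0$ with
\begin{equation}
q(x)=[x]_n^TZ[x]_n+x(1-x)\,[x]_{n-1}^TW[x]_{n-1}.
\label{eq:sos}
\end{equation}
\item A vector $y\in\R^{2n+1}$ lies in $\M$ if and only if
\[
H(y)=(y_{i+j})_{i,j=0}^{n}\succeq0\quad\text{and}\quad G(y)=(y_{i+j+1}-y_{i+j+2})_{i,j=0}^{n-1}\succeq0.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\begin{enumerate}
\item Sufficiency is clear. If $q\ge0$ on $[0,1]$, then $g(u)=(1+u^2)^{2n}q\big(u^2/(1+u^2)\big)$ is an even polynomial, nonnegative on $\R$, of degree at most $4n$. Pairing its roots, we can write $g(u)=|E(u^2)+uO(u^2)|^2$ for real $u$, with complex polynomials $E$ and $O$ of degrees at most $n$ and $n-1$. Averaging over $\pm u$ gives $g(u)=|E(u^2)|^2+u^2|O(u^2)|^2$. For $0\le x<1$, put $u^2=x/(1-x)$ and multiply by $(1-x)^{2n}$:
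\[
q(x)=\Big|(1-x)^nE\Big(\frac{x}{1-x}\Big)\Big|^2+x(1-x)\Big|(1-x)^{n-1}O\Big(\frac{x}{1-x}\Big)\Big|^2 .
\]
The expressions inside the bars are polynomials of degrees at most $n$ and $n-1$. Splitting them into real and imaginary parts gives \eqref{eq:sos}.

\item If $\bar q$ is the coefficient vector of \eqref{eq:sos}, then $\bar q^Ty=\operatorname{tr}(ZH(y))+\operatorname{tr}(WG(y))$. By part 1, the two matrix inequalities therefore hold exactly when $\bar q^Ty\ge0$ for all $q$ of degree at most $2n$ that are nonnegative on $[0,1]$. Every $y\in\M$ has this property. Conversely, suppose that $y$ has it. Let $z$ be the point of the closed convex cone $\M$ nearest to $y$, and put $\bar q=z-y$. Scaling $z$ shows that $\bar q^Tz=0$. Moving from $z$ in the direction $[x]_{2n}\in\M$ shows that $q(x)\ge0$ for $x\in[0,1]$. Hence $0\le\bar q^Ty=-\|\bar q\|^2$, and $y=z\in\M$.
\end{enumerate}
\end{IEEEproof}

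The polynomials $-e_{\mathbf v,\nu}(s,\cdot)$ and $r(s,\xi(s),\cdot)-\alpha(s)$ have coefficients that are linear in $\mathbf v,\bar\nu(s),\alpha,\bar\xi(s)$. So part 1 turns (a) and (b) into semidefinite constraints, and part 2 does the same for the conditions $\bar\nu(s),\bar\xi(s)\in\M$. The remaining constraints, $\nu_0(s)=1$ and (c), are linear. Up to notation, the resulting programs are $(SP)$ and $(SD)$ of \cite{SP}. By Theorem~\ref{thm:main}, any measures having their optimal moment sequences yield an equilibrium.

\section{Example}
\label{sec:example}

To see the construction of Lemma~\ref{lem:alt} at work, take the guessing game of \cite{Parrilo}, repeated with discount $\beta$. There is one state, and the payoff is $(a-b)^2$. With $\gamma=(1-\beta)c$, the residual is
\[
e(a)=(a-\nu_1)^2+(\nu_2-\nu_1^2)-\gamma .
\]
The function $\Phi$ is convex and is unchanged by reflecting $\nu$ about $\frac12$, so it has a minimizer with mean $\nu_1=\frac12$. The variance $\nu_2-\nu_1^2$ is best taken to be zero. Thus the point mass at $\frac12$ is a minimizer for every $c$, and $e(a)=(a-\frac12)^2-\gamma$.

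If $\gamma\ge\frac14$, then $e\le0$ and we have a primal feasible point. If $\gamma<\frac14$, the lemma gives player 1 the strategy with density proportional to $\big((a-\frac12)^2-\gamma\big)^+$. This strategy has mean $\frac12$ and lives where $(a-\frac12)^2>\gamma$. Its variance, which is the stage payoff it guarantees, therefore exceeds $\gamma$. For example, $\gamma=0$ gives the density $12(a-\frac12)^2$ and the guarantee $\frac{3}{20}$.

Hence $p^*=d^*=1/(4(1-\beta))$. As $\gamma$ increases to $\frac14$, the densities concentrate on the optimal strategy, which plays $0$ and $1$ with equal probability. The lemma never has to produce this atomic strategy. At $c=d^*$ it is enough that no density can do better.

\section{Conclusions and future work}
\label{sec:conclusions}

We have derived the theorem of Shah and Parrilo from the first order condition of one least squares problem. The hypothesis $\beta<1$ does the work usually assigned to a constraint qualification. It keeps minimizing sequences bounded, and through \eqref{eq:mass} it makes the multiplier $\lambda$ positive. Sums of squares and moment matrices are needed only to compute the solution.

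Both uses of discounting break down at $\beta=1$. It would be interesting to know whether a similar argument handles single-controller games with average rewards and infinitely many actions.

\end{document}
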